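# Lower Bounds on the Size of Stable Reformulations of the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Sun solve a monotone generalized linear complementarity problem, over a cone with $s$ inequalities, through a symmetric affine variational inequality with $2s$ inequalities. We ask how far this reformulation can be improved, and prove two lower bounds for the cone $R^n_+$, where $s=n$. Both concern *stable* reformulations: the data and the recovery map are affine in the vector $q$ of the problem, and a solution and its multipliers can be chosen continuously in $q$. First, for almost every P-matrix, every stable symmetric reformulation has at least $2n-2$ inequalities. For almost every positive definite matrix of order $n\ge49$, the smallest stable strictly convex quadratic reformulation has exactly $2n$. Second, for all large $n$ there are positive semidefinite P-matrices for which $2n$ inequalities suffice for a stable convex reformulation, while every stable strictly convex, or merely strongly monotone, reformulation needs at least $\frac1{25}n\log_2n$.

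**Keywords** GLCP, equivalent reformulation, affine variational inequality, lower bound

## 1 Introduction

Let $\mathscr K$ be a polyhedral cone given by $s$ inequalities and any number of equations, and let $\mathscr K^*$ be its dual cone. The generalized linear complementarity problem (GLCP) asks for $x$ with

$$Mx+p\in\mathscr K,\qquad Nx+q\in\mathscr K^*,\qquad (Mx+p)^\top(Nx+q)=0.$$

When $M^\top N$ is positive semidefinite, Zhang and Sun [1] convert it into a convex quadratic program with $2s$ inequalities. They then apply an auxiliary problem method of Ferris and Mangasarian [2]. Their convergence proof uses the symmetry gained by the conversion, which doubles the number of inequalities.

A lower bound for a special case limits every construction that covers the GLCP. We therefore work with the linear complementarity problem

$$x\ge0,\qquad w=Nx+q\ge0,\qquad x^\top w=0,\tag{1.1}$$

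where $N\in R^{n\times n}$ is fixed and $q$ varies. Here the program of [1] is the classical one (see [3]):

$$\min\ x^\top(Nx+q)\quad\text{s.t.}\quad Nx-w=-q,\ \ x\ge0,\ \ w\ge0.\tag{1.2}$$

Cottle, Pang and Venkateswaran [4] determined the matrices for which the stationary points of (1.2) solve (1.1). Reformulations of this kind are still in use, for example for monotone games [5]. Many others exist, since every continuous piecewise affine map can be recovered from a parametric quadratic program [6]. The question of the smallest such program is raised in [7]. For (1.1), comparing the number of active sets with the $2^n$ linear pieces of the solution map shows only that $n$ inequalities are needed. We know of no stronger earlier bound. For the related model of piecewise linear neural networks, exponential bounds are known under restrictions on signs [8] or depth [9], but they do not apply to the reformulations considered here.

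We prove two results. Both allow any number of auxiliary variables and equations, and coefficients that depend arbitrarily on $N$. Both assume stability (Definition 2.1), a property that (1.2) has.

1. *The doubling is necessary* (Theorem 3.1). For generic P-matrices, (1.2) is within two inequalities of the smallest stable symmetric reformulation. For generic positive definite matrices of order $n\ge49$, it is a smallest stable strictly convex one.
2. *Strict convexity can have superlinear cost* (Theorem 4.1 and Example 5.1). For some positive semidefinite P-matrices, the convex program (1.2) has a unique solution for every $q$, yet every stable strongly monotone reformulation has at least $\frac1{25}n\log_2n$ inequalities.

Measuring size by the number of inequalities follows the theory of extended formulations [10]. Our induction is a form of gate elimination from circuit complexity. The step of discarding units whose sign is constant near a point also appears in [9].

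Definite and semidefinite matrices need not be symmetric. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $e_a$ for a unit vector, and $U_j$ for row $j$ of $U$. The graph of $N$ is $\Gamma(N)=\{(x,Nx)\}$. A matrix is *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every matrix is generic.

## 2 Reformulations and their local structure

The following assumption is in force throughout.

**Assumption 2.1.** $N$ is a P-matrix, that is, all its principal minors are positive.

Then (1.1) has a unique solution $x(q)$, which is continuous and piecewise linear in $q$ [3].

Take matrices $H,G,E$ and affine maps $h,g,b$. Consider the problem of finding $y\in\Omega(q)=\{y: Gy\ge g(q),\ Ey=b(q)\}$ such that

$$(y'-y)^\top(Hy+h(q))\ge0\qquad\forall y'\in\Omega(q).\tag{2.1}$$

A vector $y$ solves (2.1) if and only if there are $u,v,\mu$ with

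$$Hy+h(q)=G^\top v+E^\top\mu,\qquad Ey=b(q),\qquad u=Gy-g(q),\tag{2.2}$$

$$u\ge0,\qquad v\ge0,\qquad u^\top v=0.\tag{2.3}$$

**Definition 2.1.** Problem (2.1), together with an affine map $\xi$, is a *reformulation* for $N$ if, for every $q$, it has a solution and every solution satisfies $\xi(y,q)=x(q)$. Its *size* is the number of rows of $G$. It is

- *stable* if a solution $(y,u,v,\mu)$ of (2.2)–(2.3) can be chosen continuously in $q$;
- *symmetric* if $H=H^\top$;
- *strict* if $y^\top Hy>0$ for every nonzero $y\in\ker E$.

Thus strict means strongly monotone. A reformulation that is both symmetric and strict is a strictly convex quadratic program.

**Lemma 2.1** (i) The stationarity problem of (1.2) is a stable symmetric reformulation of size $2n$. It is strict if $N$ is positive definite.

(ii) Every strict reformulation in which $g$ and $b$ are constant is stable.

**Proof.** (i) For a row sufficient matrix, and hence for a P-matrix, every stationary point of (1.2) solves (1.1) [4]. Here $y=(x,w)$, $H=\mathrm{diag}(N+N^\top,0)$, $h(q)=(q,0)$, $G=I$ and $E=(N,-I)$. At the solution of (1.1), the multipliers $v=(w,x)$ and $\mu=x$ satisfy (2.2)–(2.3) and are continuous in $q$. The last assertion holds because $\ker E=\Gamma(N)$.

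(ii) By strong monotonicity, the solution $y(q)$ is unique and continuous. Put $f(q)=Hy(q)+h(q)$. The multipliers are the solutions of

$$v\ge0,\qquad G^\top v+E^\top\mu=f(q),\qquad g^\top v+b^\top\mu=f(q)^\top y(q).$$

This solvable system has a fixed matrix and a continuous right-hand side. By Hoffman's error bound [11], its solution set is continuous in the Hausdorff metric. Its element of least norm is therefore continuous. ∎

Let $\pi=(\alpha,\beta,\gamma)$ be a partition of $\{1,\dots,n\}$ with $|\gamma|=m$, and put

$$S_\pi=\{(x,w): w_\alpha=0,\ x_\beta=0\}.$$

For $\zeta=(x,w)$, write $\zeta_\gamma=(x_\gamma,w_\gamma)\in R^{2m}$. For a subspace $\Gamma\subset R^{2n}$, let $\Gamma^\pi=\{\zeta_\gamma:\zeta\in\Gamma\cap S_\pi\}$. Then

$$\Gamma(N)^\pi=\Gamma(N^\pi),\qquad N^\pi=N_{\gamma\gamma}-N_{\gamma\alpha}N_{\alpha\alpha}^{-1}N_{\alpha\gamma}.$$

If $N$ is generic, so is $N^\pi$, because $N_{\gamma\gamma}$ is a rational function of $N^\pi$ and the other entries of $N$.

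Call a pair $(U,V)$ of real matrices of equal dimensions *$t$-sparse* if $U_{ja}V_{ja}=0$ for all $j,a$ and each column of $U+V$ has at most $t$ nonzero entries. Both lower bounds rest on the next lemma.

**Lemma 2.2** Given a stable reformulation of size $r$, there are integers $0\le d_0<d_1<\dots<d_n\le r$ with the following property. For each $1\le m\le n$, there are a partition $\pi$ with $|\gamma|=m$ and a $(d_m-d_{m-1})$-sparse pair $(U,V)$ of nonnegative $d_m\times2m$ matrices such that:

(a) the columns of $\binom UV$ are linearly independent;

(b) if the reformulation is symmetric, the bilinear form $U^\top V-V^\top U$ vanishes on $\Gamma(N)^\pi$;

(c) if it is strict, $U^\top V+V^\top U$ is positive definite on $\Gamma(N)^\pi$.

**Proof.** Let $Z=\{z=(x,w)\ge0: x^\top w=0\}$. For $z\in Z$, let $\rho(z)=(y,u,v,\mu)$ be the continuous choice at $q=w-Nx$. The pair $(z,\rho(z))$ satisfies the linear system

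$$\text{(2.2)},\qquad x=\xi(y,q),\qquad\text{with } q=w-Nx.\tag{2.4}$$

Conversely, every solution of (2.4) that satisfies (2.3) has $z\in Z$.

Put $D(z)=\{j:u_j(z)=v_j(z)=0\}$. Let $d_m$ be the minimum of $|D(z)|$ over the points $z\in Z$ that have $x_i=w_i=0$ for exactly $m$ indices. Fix $m\ge1$ and a minimizer $\bar z=(\bar x,\bar w)$. Let $D=D(\bar z)$, and let $\alpha$ and $\beta$ be the supports of $\bar x$ and $\bar w$.

For each unit vector $e_a\in S_\pi$, the point $z^a=\bar z+\varepsilon e_a$ lies in $Z$. Choose $\varepsilon>0$ so small that all positive entries of $u(\bar z)$ and $v(\bar z)$ stay positive at every $z^a$. Then $D(z^a)\subset D$, and there are two cases.

- If $a$ is in the support of $\bar z$, minimality gives $D(z^a)=D$.
- Otherwise $a$ is one of the $2m$ coordinates belonging to $\gamma$. Take $u_D(z^a)/\varepsilon$ and $v_D(z^a)/\varepsilon$ as column $a$ of $U$ and of $V$. Since $|D(z^a)|\ge d_{m-1}$, these two columns together have at most $d_m-d_{m-1}$ nonzero entries.

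Define a linear map $\Lambda$ on $S_\pi$ by $\Lambda e_a=(\rho(z^a)-\rho(\bar z))/\varepsilon$, and write $\Lambda\zeta=(\dot y,\dot u,\dot v,\dot\mu)$. Then $(\zeta,\Lambda\zeta)$ solves the homogeneous version of (2.4). Moreover,

$$\dot u_D=U\zeta_\gamma,\quad \dot v_D=V\zeta_\gamma,\quad \dot v_j=0\ \text{ if }u_j(\bar z)>0,\quad \dot u_j=0\ \text{ if }v_j(\bar z)>0.\tag{2.5}$$

Suppose $U\zeta_\gamma=V\zeta_\gamma=0$. By (2.5), both points $(\bar z,\rho(\bar z))\pm\tau(\zeta,\Lambda\zeta)$ satisfy (2.3) and (2.4) for small $\tau>0$. Hence $\bar z\pm\tau\zeta\ge0$, which forces $\zeta_\gamma=0$. This proves (a). In particular no column vanishes, so $d_m>d_{m-1}$.

Now let $\zeta\in S_\pi\cap\Gamma(N)$. This direction leaves $q$ unchanged, so

$$H\dot y=G^\top\dot v+E^\top\dot\mu,\qquad E\dot y=0,\qquad\dot u=G\dot y.$$

Also, $\zeta$ is a linear function of $\dot y$, so $\zeta\ne0$ implies $\dot y\ne0$. For two such directions $\zeta,\zeta'$, (2.5) gives

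$$\dot y'^\top H\dot y=\dot u'^\top\dot v=\zeta_\gamma'^\top U^\top V\zeta_\gamma.$$

Assertions (b) and (c) follow. ∎

## 3 The lower bound for symmetric reformulations

We show that a nonzero skew form built from a very sparse pair cannot vanish on a generic graph.

**Lemma 3.1** Let $\omega$ be a real skew-symmetric matrix of order $2m$ and rank $2k$ that vanishes, as a bilinear form, on the graph of a generic $m\times m$ matrix. Then the entries of $\omega$ generate a field of transcendence degree at least $k(2m-k-1)/2$.

**Proof.** Work over $\mathbb C$. The maximal subspaces on which $\omega$ vanishes have dimension $2m-k$. They correspond to the Lagrangian subspaces of $\mathbb C^{2m}/\ker\omega$, which form a variety of dimension $k(k+1)/2$. The $m$-dimensional subspaces of any one of them form a variety of dimension $m(m-k)$.

Hence the matrices on whose graph $\omega$ vanishes form an algebraic set of dimension at most $m(m-k)+k(k+1)/2$. This set is defined over the field generated by $\omega$ and contains a generic matrix. If that field has transcendence degree $p$, it follows that $m^2\le p+m(m-k)+k(k+1)/2$. ∎

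**Lemma 3.2** Let $\Gamma$ be the graph of a generic $m\times m$ matrix, and let $(U,V)$ be a nonnegative 2-sparse pair. Suppose that $U^\top V+V^\top U$ is positive definite on $\Gamma$, and that $\omega=U^\top V-V^\top U$ is nonzero but vanishes on $\Gamma$. Then $\operatorname{rank}\omega\ge(m+1)/6$.

**Proof.** Write $\omega=\sum_j\omega_j$, where $\omega_j=U_j^\top V_j-V_j^\top U_j$. Discard every $j$ with $U_j=0$ or $V_j=0$.

Call $\{j,j'\}$ *cancelling* if $\omega_j+\omega_{j'}=0$. In that case $U_j,V_j$ and $U_{j'},V_{j'}$ span the same plane. Nonnegativity and disjointness of supports then force $U_{j'}=\tau V_j$ and $V_{j'}=U_j/\tau$ with $\tau>0$. The columns met by these rows, at least two in number, meet no other row. So different cancelling pairs are disjoint, and each accounts for at least two zero rows of $\omega$.

All minors of a generic matrix are nonzero, so $\Gamma$ projects onto any $m$ coordinates. Therefore $\omega$ has more than $m$ nonzero rows, and there are at most $(m-1)/2$ cancelling pairs.

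Let $\ell$ be the number of remaining indices. The form $\sum_j(U_j\zeta)(V_j\zeta)$ vanishes once we impose one linear equation for each cancelling pair and one for each remaining index. Positive definiteness on $\Gamma$ thus gives $\ell\ge(m+1)/2$. It remains to prove $\operatorname{rank}\omega\ge\ell/3$.

Let $W$ consist of the $2\ell$ remaining rows $U_j,V_j$, and call $U_j$ and $V_j$ *partners*. Then $\omega=W^\top\Sigma W$, where $\Sigma=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. Join two rows of $W$ if they share a column. Each column has at most two nonzero entries, so on each connected component a vector of $K=\ker W^\top$ is determined by any one entry. Hence $K$ has a basis $\nu_1,\dots,\nu_c$ with disjoint supports, each of size at least two.

Put $\Phi=(\nu_i^\top\Sigma\nu_{i'})$ and $\delta=\dim(K^\perp\cap\Sigma K)$. Then $\operatorname{rank}\omega=2\ell-c-\delta$ and $\operatorname{rank}\Phi=c-\delta$, so

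$$\operatorname{rank}\omega=2\ell-2c+\operatorname{rank}\Phi.\tag{3.1}$$

Call $\nu_i$ *short* if its support has size two, and let $c_2$ be the number of short vectors. From $3c-c_2\le2\ell$ we get $2\ell-2c\ge\frac23(\ell-c_2)$.

The two rows supporting a short vector $\nu$ are proportional, so they are not partners. Suppose one of their partners lies in the support of a short vector $\nu'$. We claim that $\nu^\top\Sigma\nu'\ne0$. If only one partner lies there, the product is a single nonzero term. If both do and the product is zero, then (3.1), applied to these four rows, exhibits a cancelling pair. All such pairs were removed, so the claim holds.

At most $\ell-c_2$ short vectors have both partners outside all short supports. So the principal submatrix of $\Phi$ indexed by the short vectors has at least $2c_2-\ell$ nonzero rows. It has at most two nonzero entries per column, so its rank is at least $c_2-\ell/2$. By (3.1),

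$$\operatorname{rank}\omega\ge\tfrac23(\ell-c_2)+\max\{0,\,c_2-\ell/2\}\ge\ell/3.\qquad∎$$

**Theorem 3.1** Let $N$ be a generic P-matrix of order $n$.

(i) Every stable symmetric reformulation has size at least $2n-2$.

(ii) If $n\ge49$, every stable, symmetric and strict reformulation has size at least $2n$. If $N$ is also positive definite, (1.2) attains this bound.

**Proof.** Take $d_m$ and $(U,V)$ from Lemma 2.2. Let $\omega=U^\top V-V^\top U$ have rank $2k$. If $\omega=0$, the columns of $\binom UV$ span a $2m$-dimensional subspace of $R^{2d_m}$ on which the standard symplectic form vanishes. Hence

$$\omega=0\quad\Longrightarrow\quad d_m\ge2m.\tag{3.2}$$

(i) Suppose $m\ge3$ and $d_m-d_{m-1}=1$. Each column of $\binom UV$ has one nonzero entry. By independence, each row has at most one. So, after a permutation, $\omega$ consists of $k$ skew blocks of order two and a zero block.

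If $k\ge1$, a nonzero multiple of $\omega$ has transcendence degree at most $k-1$. Lemma 3.1 requires at least $k(m-1)/2\ge k$. Thus $\omega=0$, and (3.2) applies. We conclude that $d_m\ge\min\{2m,\,d_{m-1}+2\}$ for all $m\ge3$. Since $d_2\ge2$, induction gives $d_m\ge2m-2$.

(ii) Suppose $m\ge48$, $d_m-d_{m-1}\le2$ and $\omega\ne0$. Lemma 3.2 gives $5\le k\le m$. Lemma 3.1 then requires transcendence degree at least $5m-15$. This is impossible, because $U$ and $V$ together have at most $4m$ nonzero entries.

By (3.2), $d_m\ge\min\{2m,\,d_{m-1}+3\}$ for all $m\ge48$. Starting from $d_{47}\ge92$, we obtain $d_{48}\ge95$ and $d_m\ge2m$ for $m\ge49$. Attainment follows from Lemma 2.1. ∎

## 4 The superlinear lower bound for strict reformulations

Throughout this section $m$ is large, implied constants are absolute, and

$$t=\lfloor\tfrac1{10}\log_2m\rfloor,\qquad\Delta=\ln^2m.$$

Let $\mathcal Q_t$ be the set of matrices $U^\top V+V^\top U$ of order $2m$, where $(U,V)$ is $t$-sparse with entries of any sign. This set is closed under scalar multiplication. Let $J$ be the symmetric matrix of the form $2x^\top w$. Then $\mathcal Q_{t-1}+\theta J\subset\mathcal Q_t$ for every real $\theta$.

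The $m$-dimensional subspaces of $R^{2m}$ on which $x^\top w$ vanishes are exactly

$$\Gamma_T=\{(x,w): x-w=T(x+w)\},\qquad T\text{ orthogonal}.$$

In the orthonormal coordinates $(x+w,x-w)/\sqrt2$, the matrix $J$ and the orthogonal projector $P$ onto $\Gamma_T$ are

$$J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad P=\frac12\begin{pmatrix}I&T^\top\\T&I\end{pmatrix}.\tag{4.1}$$

Let $T$ be uniformly distributed on either component of the orthogonal group. We shall show that, with high probability, no matrix of $\mathcal Q_{t-1}$ is positive definite on a large subspace of $\Gamma_T$. We use two known results.

**Concentration** [12, Theorem 5.17]. There is an absolute constant $\kappa>0$ such that, if $f$ is $L$-Lipschitz in the Frobenius norm, then
$$\Pr(|f(T)-\mathbb Ef|\ge\tau)\le2\exp(-\kappa m\tau^2/L^2).$$

**Warren's bound**, in the form of [13]. If $\ell\ge p$, then $\ell$ real polynomials of degree at most $\delta$ in $p$ variables take at most $(8e\delta\ell/p)^p$ sign patterns in $\{-,0,+\}^\ell$.

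The matrices in $\mathcal Q_t$ may be arbitrarily ill-conditioned, so we truncate their spectra. Define continuous functions $\varphi,\psi$ on $R$ by

$$\varphi(\lambda)=0,\ \ \psi(\lambda)=\lambda\quad(|\lambda|\le1),\qquad\varphi(\lambda)=1,\ \ \psi(\lambda)=0\quad(|\lambda|\ge2),$$

with linear interpolation in between.

**Lemma 4.1** The set $\mathcal Q_t$ can be divided into $\exp(O(m\ln^2m))$ classes so that $\|\varphi(Q)-\varphi(Q')\|_F\le1$ and $\|\psi(Q)-\psi(Q')\|_F\le1$ whenever $Q,Q'$ are in the same class.

**Proof.** Deleting or adding zero rows, we may assume that $U$ and $V$ have $2mt$ rows. There are at most $(4mt+1)^{2mt}$ choices for the positions of their nonzero entries. For each choice, $Q$ is quadratic in $p\le2mt$ variables.

Consider the unitary matrix $Y=(Q-iI)(Q+iI)^{-1}$. The real and imaginary parts of its entries are ratios of polynomials of degree at most $8m$, with positive denominator $\det(Q^2+I)$. Compare each of them with every multiple of $m^{-2}$ in $[-1,1]$. These are $O(m^4)$ polynomial sign tests, so Warren's bound allows $m^{O(p)}$ outcomes.

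Matrices with the same outcome satisfy $\|Y-Y'\|_F\le3/m$. As functions of $(\lambda-i)/(\lambda+i)$, both $\varphi$ and $\psi$ are Lipschitz on the unit circle. For unitary $Y,Y'$ and $L$-Lipschitz $f$, expansion in the two eigenbases gives $\|f(Y)-f(Y')\|_F\le L\|Y-Y'\|_F$. The lemma follows. ∎

**Lemma 4.2** There is an absolute constant $0<\eta<1/2$ such that, with probability at least $1-e^{-3m}$, the following hold for all $Q\in\mathcal Q_t$, with $R=\psi(Q)$.

(a) $\operatorname{tr}(PRP)\le\frac12\operatorname{tr}R+\sqrt m\,\Delta$.

(b) $\|PRP\|_F\ge\frac12\min_\theta\|R-\theta J\|_F-\Delta$.

(c) Suppose $Q$ has at most $\eta m$ eigenvalues outside $[-1,1]$. Let $X$ be a subspace of the span of its eigenvectors with eigenvalues outside $[-2,2]$. If $\|P\zeta\|^2\le\|\zeta\|^2/8$ on $X$, then $\dim X\le64\Delta^2$.

**Proof.** Fix $Q$. Put $f_1=\operatorname{tr}(PR)/\sqrt m$ and $f_2=\|PRP\|_F$. Let $f_3$ be the Frobenius distance from $\varphi(Q)(P-\frac14I)\varphi(Q)$ to the cone of symmetric positive semidefinite matrices. All three are 2-Lipschitz functions of $T$. We estimate their means using

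$$\mathbb ET=0,\qquad\mathbb E\,T_{ij}T_{kl}=\delta_{ik}\delta_{jl}/m.$$

First, $\mathbb Ef_1=\operatorname{tr}R/(2\sqrt m)$.

Next, in the coordinates of (4.1), write
$$R=\begin{pmatrix}A_1+a_1I&B\\B^\top&A_2+a_2I\end{pmatrix},\qquad\operatorname{tr}A_1=\operatorname{tr}A_2=0.$$
Then $2f_2=\|(a_1+a_2)I+A_1+T^\top A_2T+BT+T^\top B^\top\|_F$. Expanding gives

$$4\,\mathbb Ef_2^2=m(a_1+a_2)^2+\|A_1\|_F^2+\|A_2\|_F^2+2\left(1+\tfrac1m\right)\|B\|_F^2\ \ge\ \left\|R-\tfrac{a_1-a_2}2J\right\|_F^2.$$

By concentration, $f_2$ has bounded variance. Hence $\mathbb Ef_2\ge\frac12\min_\theta\|R-\theta J\|_F-O(1)$.

Finally, suppose $Q$ has at most $\eta m$ eigenvalues outside $[-1,1]$. The unit sphere in the range of $\varphi(Q)$ then has a $\frac14$-net of at most $9^{\eta m}$ points. At each of them, $|\zeta^\top P\zeta-\frac12|\le\frac18$ fails with probability at most $2e^{-\kappa m/64}$. For small $\eta$, the inequality therefore holds on the whole net with probability at least $\frac12$. In that case $|\zeta^\top P\zeta-\frac12|\le\frac14$ on the whole sphere, so $f_3=0$. Concentration now gives $\mathbb Ef_3=O(1)$.

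Choose one representative of each class in Lemma 4.1, satisfying the eigenvalue hypothesis of (c) whenever the class has such a member. The probability that some $f_i$ of some representative differs from its mean by more than $\Delta/2$ is at most

$$\exp\left(O(m\ln^2m)-\kappa m\Delta^2/16\right)\le e^{-3m}.$$

Within a class, the functions $f_i$ and the quantities $\operatorname{tr}R/\sqrt m$ and $\min_\theta\|R-\theta J\|_F$ vary by $O(1)$. This proves (a) and (b), and gives $f_3\le\Delta$ in the situation of (c). There $\varphi(Q)$ is the identity on $X$, so $f_3\ge\frac18\sqrt{\dim X}$. This proves (c). ∎

**Lemma 4.3** On the event of Lemma 4.2, no matrix of $\mathcal Q_{t-1}$ is positive definite on a subspace $\Gamma'\subset\Gamma_T$ of codimension at most $2\sqrt m$.

**Proof.** Suppose that $Q_0\in\mathcal Q_{t-1}$ is positive definite on such a subspace $\Gamma'$. Let $\sigma(\cdot)$ denote the $\lceil\eta m\rceil$-th largest singular value.

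Every $Q_0-\theta J$ is positive definite on $\Gamma'$, so $\sigma(Q_0-\theta J)>0$. This quantity tends to infinity with $|\theta|$. Minimizing over $\theta$ and rescaling, we obtain $Q\in\mathcal Q_t$, positive definite on $\Gamma'$, with

$$\sigma(Q)=1\le\sigma(Q-\theta J)\qquad\text{for all }\theta.\tag{4.2}$$

*Step 1: few eigenvalues are very negative.* Let $X_-$ and $X_+$ be the spectral subspaces of $Q$ for $(-\infty,-16)$ and $(2,\infty)$. Let $P_-$ and $P''$ be the orthogonal projectors onto $X_-$ and $\Gamma''=\Gamma'\cap X_+^\perp$. For $\zeta\in\Gamma''$,

$$0\le\zeta^\top Q\zeta\le2\|\zeta\|^2-16\|P_-\zeta\|^2.$$

Hence $\|P''P_-\|^2=\|P_-P''\|^2\le\frac18$.

Since $\Gamma''^\perp=\Gamma'^\perp+X_+$, there is a linear map $L:X_-\to X_+$ with $z-P''z-Lz\perp\Gamma'$ for all $z\in X_-$. The vectors $\zeta=z-Lz$ form a subspace of $X_-\oplus X_+$ of dimension $\dim X_-$. Each has $\|\zeta\|\ge\|z\|$, and its projection onto $\Gamma'$ is $P''z$.

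Those $\zeta$ that are also orthogonal to $\Gamma_T\cap\Gamma'^\perp$ therefore satisfy $\|P\zeta\|^2\le\|\zeta\|^2/8$. By (4.2), Lemma 4.2(c) applies and gives

$$\dim X_-\le2\sqrt m+64\Delta^2\le k:=3\sqrt m.$$

*Step 2: the coordinates split into few groups on which $Q$ vanishes.* We use the random choice familiar from the proof of Hansel's lemma [14]. Write $Q=U^\top V+V^\top U$ with $(U,V)$ $t$-sparse. For each $j$, independently select one of the rows $U_j,V_j$ at random. A given column has all its nonzero entries in selected rows with probability at least $2^{-t}$. If columns $a,a'$ both do, then $Q_{aa'}=0$.

Make $\chi=\lceil2^t\ln(4m)\rceil$ independent selections. With positive probability, every column is captured by at least one. So the coordinates can be partitioned into at most $\chi$ groups whose diagonal blocks in $Q$ are zero.

Let $\mathcal D(A)$ denote the block diagonal part of $A$ for this partition. Then

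$$\mathcal D(Q)=0,\qquad\|\mathcal D(A)\|\le\|A\|,\qquad\operatorname{rank}\mathcal D(A)\le\chi\operatorname{rank}A.$$

For symmetric $A\succeq0$, the Cauchy–Schwarz inequality gives the standard pinching inequality $A\preceq\chi\mathcal D(A)$.

*Step 3: few eigenvalues are very positive.* By Step 1, there is $W\succeq0$ of rank at most $k$ with $Q+16I+W\succeq0$. Thus

$$Q\preceq Q+16I+W\preceq16\chi I+\chi\mathcal D(W).$$

So $Q$ has at most $\chi k$ eigenvalues above $16\chi$. Put $\hat Q=Q/(16\chi)\in\mathcal Q_t$ and $R=\psi(\hat Q)$. Then

$$\|R\|\le1,\qquad\operatorname{rank}(R-\hat Q)\le2\chi k.\tag{4.3}$$

*Step 4: two incompatible estimates.* The matrix $\mathcal D(R)=\mathcal D(R-\hat Q)$ has norm at most 1 and rank at most $2\chi^2k$. Hence $\operatorname{tr}R\le2\chi^2k$.

By (4.3) and positivity on $\Gamma'$, the matrix $PRP$ has at most $2\chi k+2\sqrt m\le3\chi k$ negative eigenvalues. Its eigenvalues lie in $[-1,1]$. We have $\lambda^2\le\lambda$ on $[0,1]$ and $\lambda^2\le\lambda+2$ on $[-1,0]$. Lemma 4.2(a), applied to $\hat Q$, therefore yields

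$$\|PRP\|_F^2\le\operatorname{tr}(PRP)+6\chi k=O(\chi^2\sqrt m).$$

On the other hand, (4.2) and (4.3) show that every $R-\theta J$ has at least $\eta m-2\chi k\ge\eta m/2$ singular values of size at least $1/(16\chi)$. By Lemma 4.2(b),

$$\|PRP\|_F\ge\frac{\sqrt{\eta m/2}}{32\chi}-\Delta\ge\frac{\sqrt{\eta m}}{64\chi}.$$

Together the two estimates give $\sqrt m=O(\chi^4)=O(m^{2/5}\ln^4m)$, which is false for large $m$. ∎

**Theorem 4.1** Let $n$ be sufficiently large, let $T$ be uniform on $SO(n)$, and let $C=(I+T)^{-1}(I-T)$. Then $C$ is almost surely defined and skew-symmetric, and with probability at least $1-0.7^n$ it has the following property. For every P-matrix $N$ with $\operatorname{rank}(N-C)\le\sqrt n$, every stable strict reformulation, symmetric or not, has size at least

$$\tfrac1{25}\,n\log_2n.$$

**Proof.** Almost surely $-1$ is not an eigenvalue of $T$. Then $C$ is skew-symmetric and $\Gamma:=\Gamma(C)=\Gamma_T$.

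Fix a partition $\pi$ with $m=|\gamma|\ge n/2$. Let $S_0=\{\zeta\in S_\pi:\zeta_\gamma=0\}$, which has dimension $n-m$. With respect to the nondegenerate form $J$ on $R^{2n}$, the orthogonal complement of $S_0$ is $S_\pi$, and that of $\Gamma$ is $\Gamma$. Therefore

$$\dim(\Gamma\cap S_\pi)=2n-\dim(\Gamma+S_0)=m+\dim(\Gamma\cap S_0).$$

So $\Gamma^\pi$ has dimension $m$. Since $x^\top w=x_\gamma^\top w_\gamma$ on $S_\pi$, we have $\Gamma^\pi=\Gamma_{T_\pi}$ for an orthogonal matrix $T_\pi$ of order $m$.

Multiplying $T$ on the left by a rotation $T'\in SO(m)$ of the coordinates in $\gamma$ preserves the law of $T$ and replaces $T_\pi$ by $T'T_\pi$. Hence, given its determinant, $T_\pi$ is uniform on the corresponding component. There are at most $3^n$ partitions. So the conclusion of Lemma 4.3 holds for all these $\Gamma^\pi$ with probability at least $1-3^ne^{-3n/2}\ge1-0.7^n$.

Assume this event. Take $N$ as in the statement and a stable strict reformulation of size $r$. For $m\ge n/2$, Lemma 2.2 supplies a partition $\pi$ and a $(d_m-d_{m-1})$-sparse pair whose symmetric form is positive definite on $\Gamma(N)^\pi$.

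The space $\Gamma(N)\cap\Gamma\cap S_\pi$ has codimension at most $\sqrt n\le2\sqrt m$ in $\Gamma\cap S_\pi$. The same bound therefore holds for $\Gamma(N)^\pi\cap\Gamma^\pi$ in $\Gamma^\pi$. Lemma 4.3 gives $d_m-d_{m-1}\ge\lfloor\frac1{10}\log_2m\rfloor$. Summing, for large $n$,

$$r\ge\sum_{n/2\le m\le n}\lfloor\tfrac1{10}\log_2m\rfloor\ge\tfrac1{25}\,n\log_2n.\qquad∎$$

## 5 Examples and remarks

**Example 5.1** Let $C$ be as in Theorem 4.1, let $\mathbf 1$ be the vector of ones, and put

$$N=C+\mathbf 1\mathbf 1^\top.$$

This matrix is positive semidefinite, so its principal minors are nonnegative. None of them vanishes identically as a polynomial in $C$, since $C_{ij}=\operatorname{sign}(j-i)$ makes $N$ unit upper triangular. The law of $C$ has a density on the skew-symmetric matrices, so $N$ is almost surely a P-matrix.

Thus $N$ satisfies the monotonicity assumption of [1], and (1.2) is a stable convex reformulation of size $2n$ with a unique solution for every $q$. Yet for large $n$, with probability at least $1-0.7^n$, every stable strict reformulation has size at least $\frac1{25}n\log_2n$.

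The same lower bound holds for $N-\delta(e_1-e_2)(e_1-e_2)^\top$ with small $\delta>0$. This is a P-matrix that is not positive semidefinite.

**Example 5.2** The bound also applies to a fixed sequence of auxiliary problems, with no separate stability hypothesis. For $k=1,\dots,\ell$, let $y^k$ solve the variational inequality with map

$$y\mapsto H_{kk}y+\sum_{j<k}H_{kj}y^j+h_k(q)$$

over a polyhedron that has $r_k$ inequalities and does not depend on $q$. Here $H_{kk}$ is positive definite and $h_k$ is affine. Suppose that one affine function of $(q,y^1,\dots,y^\ell)$ equals $x(q)$ for all $q$.

Multiply the $k$-th map by $\varepsilon^{2k}$, and combine the problems into one over the product of the polyhedra. Its matrix is congruent to the block triangular matrix with blocks $\varepsilon^{k-j}H_{kj}$, which is positive definite for small $\varepsilon>0$. We obtain a strict reformulation, and it is stable by Lemma 2.1(ii). For the matrices of Theorem 4.1, therefore,

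$$r_1+\dots+r_\ell\ge\tfrac1{25}\,n\log_2n.$$

A rectified linear unit is a projection onto $R_+$. So a ReLU network of any depth that computes $x(q)$ exactly for these matrices needs at least $\frac1{25}n\log_2n$ units. Conversely, every continuous piecewise linear map is computed by some ReLU network [15]. Stable strict reformulations therefore exist for every P-matrix.

**Remark 5.1** Both theorems use stability through Lemma 2.2. They say nothing about reformulations whose multipliers must jump, as can happen for linear programs with $q$ on the right-hand side. Example 5.2 does not cover the iteration of [1] itself, whose feasible set depends on $q$. The matrices of Theorem 4.1 are random rather than explicit, and we do not claim that the order $n\log n$ is sharp.
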